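\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,natbib}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{proposition}{Proposition}[section]
\title{Scoring Rules That Are Neutral to Errors in Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most proper scoring rules in common use favour either forecasts with too much spread or forecasts with too little. This paper finds all the rules that favour neither, among continuous, translation invariant rules for square integrable densities of finite variance. On the real line, they are the mixtures of a one-parameter family that runs from the spherical scoring rule to a rule based on the mean and variance. A sub-interval of this family generates all the strictly proper rules whose ranking of errors in spread does not depend on the ideal distribution. In two or more dimensions, the spherical scoring rule is the only neutral rule.
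\end{abstract}

\section{Introduction}
A proper scoring rule gives the least expected loss to the ideal forecast, the distribution from which the outcome is drawn~\citep{gr}. In practice it is used to compare forecasts none of which is ideal. \cite{savage} suggested that such departures are the ground on which to choose between rules. An important departure is an error in spread. If one expert's spread is twice what it should be and another's is half, a rule that systematically sides with one of them rewards a bias. Which rules take no side? And since the ideal distribution is unknown, for which rules can the ranking of such errors be stated without knowing it?

\cite{machete} took up Savage's suggestion for forecasts $p\pm\gamma$ whose errors from the ideal $p$ differ in sign. For binary forecasts, and for densities under symmetry conditions, he found that the logarithmic rule prefers higher entropy and the spherical rule lower entropy. The quadratic score and the Continuous Ranked Probability Score (CRPS) are indifferent. \cite{brt} compared the forecasts obtained by multiplying the ideal scale by $\sigma$ and by $1/\sigma$. They proved that the CRPS and energy scores prefer the narrower one, that the quadratic and Dawid--Sebastiani scores prefer the wider one, and that the logarithmic rule can go either way. They also proved that the spherical rule always gives a tie, which \cite{du} had observed for normal forecasts. These works examine given rules or give sufficient conditions. They do not determine which rules are free of a preference.

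Characterisations based on invariance start from rules of a prescribed form. Examples are the energy scores among kernel scores~\citep{wz} and the H\"older scores among scores built from two integrals~\citep{kf}. \cite{bw} studied local scale invariance, which concerns the weights that observations of different scales receive in an average score.

This paper answers both questions without prescribing a form, and without assuming homogeneity or a symmetric divergence. The neutral rules on the line are the mixtures of an explicit family $S_\beta$, $-1\le\beta\le2$ (Proposition~\ref{prop:main}). A strictly proper rule ranks errors in spread in the same way for every ideal distribution exactly when it is a mixture over $1\le\beta\le2$ (Proposition~\ref{prop:free}). Up to constants, just one neutral rule is also indifferent in Machete's sense (Proposition~\ref{prop:both}), and in higher dimensions only the spherical rule is neutral (Proposition~\ref{prop:multi}).

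Section~\ref{sec:uni} treats univariate forecasts, where most of the work lies. Section~\ref{sec:multi} turns to multivariate forecasts, and section~\ref{sec:disc} discusses what the results mean for the choice of a rule.

\section{Univariate Forecasts}
\label{sec:uni}
We begin with notation. Let $V$ be the Banach space of real functions with finite norm
$$\|v\|=\|v\|_2+\int(1+|x|^2)|v(x)|\,\ud x,$$
and let $\cP$ be the set of probability densities in $V$. Write $v_\sigma(x)=v(x/\sigma)/\sigma$, $\tau_bv(x)=v(x-b)$ and $\check v(x)=v(-x)$, and let $\hat v$ be the Fourier transform. A scoring rule is a loss $S(f,y)$ for which $S(f,p)=\int S(f,y)p(y)\,\ud y$ converges absolutely for all $f,p\in\cP$. Rules with the same expected scores are identified. The entropy of the rule is $H(p)=S(p,p)$.

We call $S$ {\em admissible} if, for all $f,p\in\cP$, it is
\begin{itemize}
\item[(i)] proper: $S(f,p)\ge H(p)$;
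\item[(ii)] continuous: $S(f,p)$ is continuous in $f$ for the norm of $V$;
\item[(iii)] translation invariant: $S(\tau_bf,\tau_bp)=S(f,p)$ for all $b$.
\end{itemize}
It is strictly proper if equality in (i) forces $f=p$. The quadratic score, the spherical rule and the CRPS are admissible. We call $S$ {\em neutral} if
\begin{equation}
S(p_\sigma,p)=S(p_{1/\sigma},p)\quad\mbox{for all $p\in\cP$ and $\sigma>0$.}
\label{eq:neutral}
\end{equation}

Each $S(f,\cdot)$ is a bounded linear functional on $V$. Otherwise there would be $v^j\ge0$ with $\sum\|v^j\|<\infty$ and $\int|S(f,y)|v^j(y)\,\ud y\ge1$, and the normalised sum would contradict absolute convergence. By uniform boundedness, an admissible rule is jointly continuous on $\cP\times V$. As in \cite{hb}, we extend it to non-zero $f\ge0$ by $S(tf,\cdot)=S(f,\cdot)$ for $t>0$. Then $H$ is continuous, concave and homogeneous of degree one. Propriety gives $S(g,g-f)\le H(g)-H(f)\le S(f,g-f)$, so that
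\begin{equation}
\frac{\ud}{\ud t}H(f+tv)=S(f+tv,v)
\label{eq:grad}
\end{equation}
along any segment of non-zero, non-negative functions. In particular, $H$ determines $S$.

\subsection{The root energy scores}
For independent $X\sim f$ and $Y\sim p$, put
$$B_\beta(f,p)=\frac{\E|X-Y|^\beta}{\Gamma(1+\beta)}\quad(-1<\beta\le2),\qquad B_{-1}(f,p)=2\int fp.$$
Define $B_\beta(f,y)$ by replacing $Y$ with $y$, and put $B_{-1}(f,y)=2f(y)$. We call
$$S_\beta(f,y)=\frac1\beta\left(\frac{B_\beta(f,y)}{B_\beta(f,f)^{1/2}}-1\right)$$
the {\em root energy score} of order $\beta$. Throughout, a quotient by $\beta$ is read as a limit at $\beta=0$. Let $X'$ be an independent copy of $X$. Up to positive factors and additive constants, the orders $-1$, $0$, $1$ and $2$ give
$$-\frac{f(y)}{\|f\|_2},\qquad \E\log|X-y|-\tfrac12\E\log|X-X'|,\qquad
\frac{\E|X-y|}{\sqrt{\E|X-X'|}},\qquad \frac{\E(X-y)^2}{\sqrt{\mathrm{Var}\,X}}.$$
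The first is the spherical rule. The second is the logarithmic member of the Fourier scores of \cite{ktg}. The positive orders belong to the generalised kernel scores of \cite{bw}, who proved their propriety. For $c\in\R$ and a finite measure $\mu\ge0$ on $[-1,2]$, put
$$S_{c,\mu}(f,y)=c+\int S_\beta(f,y)\,\mu(\ud\beta).$$

\begin{proposition}
\label{prop:suff}
The rule $S_{c,\mu}$ is admissible and neutral. It is strictly proper if and only if $\mu([-1,2))>0$.
\end{proposition}
\begin{proof}
The bilinear form $J_\beta=(B_\beta-B_0)/\beta$ has kernel $(|x|^\beta/\Gamma(1+\beta)-1)/\beta$. Uniformly in $\beta\in(-1,2]$, this kernel is bounded in $L^1[-1,1]$ and is $O(x^2)$ for $|x|\ge1$. Also $\check f*p$ is continuous and bounded by $\|f\|_2\|p\|_2$. Hence $J_\beta(f,p)$ is continuous in $\beta\in[-1,2]$, and it converges absolutely with a uniform bound $C\|f\|\|p\|$. With $B=B_\beta(f,f)$ we have
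$$S_\beta(f,p)=B^{-1/2}\left(J_\beta(f,p)-\frac{J_\beta(f,f)}{1+B^{1/2}}\right).$$
Since $B$ is positive and continuous in $\beta$, the mixture is well defined and continuous. It is plainly translation invariant.

For $\beta<0$, $B_\beta(v,v)$ is a positive multiple of $\int|\xi|^{-1-\beta}|\hat v|^2\ud\xi$, and the Cauchy--Schwarz inequality gives strict propriety. For $0\le\beta<2$ and $v=f-p$, $J_\beta(v,v)$ is a negative multiple of the same integral, while $J_2(v,v)=-\frac12(\int xv)^2$. This settles $\beta=0$, where $S_0(f,p)-S_0(p,p)=-\frac12J_0(v,v)$. For $\beta>0$ it gives
$$2B_\beta(f,p)\ge B_\beta(f,f)+B_\beta(p,p)\ge2\{B_\beta(f,f)B_\beta(p,p)\}^{1/2},$$
strictly if $\beta<2$ and $f\ne p$. The rule $S_2$ depends on only two moments of $f$, so it is not strictly proper.

Finally, neutrality follows from $B_\beta(p_\sigma,p)=\sigma^\beta B_\beta(p_{1/\sigma},p)$ and $B_\beta(p_\sigma,p_\sigma)=\sigma^\beta B_\beta(p,p)$.
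\end{proof}

Are there any other neutral rules? Our main result is that there are none.

\begin{proposition}
\label{prop:main}
Every admissible neutral scoring rule equals $S_{c,\mu}$ for a unique $c\in\R$ and a unique finite measure $\mu\ge0$ on $[-1,2]$.
\end{proposition}

The proof occupies the next three subsections, in which $S$ is admissible and neutral. We first show that $S$ acts as a kernel score whose kernel varies with the forecast. On mixtures of exponential densities, this yields an elliptic system of equations for $H$, from which we extract $\mu$. Analytic continuation then carries the formula to a dense set of forecasts.

\subsection{The kernel of a neutral rule}
Apply (\ref{eq:neutral}) to the translates of $p$. This shows that the images of $p$ under an affine map of positive slope $\sigma\ne1$ and under its inverse have the same expected score. Continuity extends this to slope one. Taking $p=f_{st}$ and the map $x\mapsto(s/t)x-sb$, we get $S(f_{s^2},(\tau_bf_t)_s)=S(f_{t^2},(\tau_{-b}f_s)_t)$. Integration in $b$ gives
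\begin{equation}
S\big(f_{s^2},(\chi*f_t)_s\big)=S\big(f_{t^2},(\check\chi*f_s)_t\big)
\label{eq:star}
\end{equation}
for all $s,t>0$ and all signed measures $\chi$ with $\int(1+b^2)|\chi|(\ud b)<\infty$.

Let $\cR\subset V$ consist of the real functions whose Fourier transforms are rational, have no real poles and vanish at infinity. Let $\cR_2$ consist of those with transform $O(\xi^{-2})$. Write $e_a$ for the exponential density of mean $a$, and $\ell_a=\check e_a*e_a$ for the Laplace density, so that $\hat\ell_a=1/(1+a^2\xi^2)$.

\begin{proposition}
\label{prop:kernel}
Let $f\in\cR$ be non-negative, with $\hat f$ nowhere zero and of exact order $1/|\xi|$ at infinity. There is a linear functional $k_f$ on $\cR_2$ such that
\begin{itemize}
\item[(a)] $k_f(\check r)=k_f(r)$, and $S(f_{s^2},v_{s^2})=k_f\big((\check f*v)_s\big)$ for $v\in\cR$ and $s>0$;
\item[(b)] $\kappa_f(a):=k_f(\ell_a)$ is non-decreasing in $a$.
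\end{itemize}
\end{proposition}
\begin{proof}
Convolution with $\check f$ is a bijection from $\cR$ to $\cR_2$, so we may define $k_f(\check f*v)=S(f,v)$. Every $r\in\cR_2$ can be written as $\check f_s*f*\chi$ with $\chi\in\R\delta+\cR$, where $\delta$ is the unit mass at zero. Equation (\ref{eq:star}) with $t=1$ then reads $k_{f_{s^2}}(r_s)=k_f(\check r)$. The case $s=1$ gives the first part of (a), and the choice $r=(\check f*v)_s$ gives the second.

For (b), let $o$ be odd, bounded and compactly supported, and put $q=o*\check o=-o*o$. Equation (\ref{eq:star}) with $s=t=1$ gives $S(\psi,\psi*o)=0$ for every $\psi\in\cP$. By propriety,
$$H(\psi+t\psi*o)\le H(\psi)\quad\mbox{whenever }\psi+t\psi*o\ge0.$$
Put $\varphi=f*\ell_\varepsilon$. Since $\varphi(x+b)\le e^{|b|/\varepsilon}\varphi(x)$, we have $\varphi*|o|\le C\varphi$. For small $t$ we may therefore start from $\psi=\varphi-t^2\varphi*q$ and apply the inequality twice, with $t$ and then with $-t$. This gives
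$$H(\varphi-t^4\varphi*q*q)\le H(\psi)\le S(\varphi,\psi)=H(\varphi)-t^2S(\varphi,\varphi*q).$$
The left side is $H(\varphi)+O(t^4)$ by (\ref{eq:grad}), so $S(\varphi,\varphi*q)\le0$. Letting $\varepsilon\to0$ gives $S(f,f*o*\check o)\le0$. By truncation this holds for every odd Schwartz function $o$.

If $a<a'$, then $(\hat\ell_a-\hat\ell_{a'})/|\hat f|^2=\xi^2Q(\xi)$, where $Q$ is even, rational and positive on $\R$. Take $\hat o=i\xi Q^{1/2}e^{-\varepsilon\xi^2}$. As $\varepsilon\to0$, $f*o*\check o$ converges in $V$ to the $v\in\cR$ with $\check f*v=\ell_a-\ell_{a'}$. Hence $\kappa_f(a)-\kappa_f(a')=S(f,v)\le0$.
\end{proof}

\subsection{Mixtures of exponential forecasts}
Fix a step $T>0$ and means $a_i=a_0e^{iT}$, $i=0,\ldots,n$. For $w\in\R^{n+1}$ put $f^w=\sum w_ie_{a_i}$. Let $\Omega$ be the open set of $w$ for which $w_n>0$ and $f^w>0$ on $[0,\infty)$. Some weights may be negative. The Laplace transform of $f^w$ is
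$$F(z)=\sum_i\frac{w_i}{1+a_iz}=\frac{N(z)}{\prod_i(1+a_iz)},$$
and $w\mapsto N$ is a linear isomorphism onto the real polynomials of degree at most $n$. For $w\in\Omega$, $N$ has degree $n$ and is positive on $[0,\infty)$. From
\begin{equation}
\check e_a*e_{a'}=\frac{a\check e_a+a'e_{a'}}{a+a'}
\label{eq:conv}
\end{equation}
we obtain
\begin{equation}
\check f^w*f^w=\sum_iW_i\ell_{a_i},\qquad W_i=2w_iF(1/a_i).
\label{eq:W}
\end{equation}
Equivalently, $F(z)F(-z)=\sum W_i/(1-a_i^2z^2)$. Thus $W$ gives linear coordinates for the even polynomial $N(z)N(-z)$.

Call $w\in\Omega$ {\em regular} if $N(z)$ and $N(-z)$ are coprime. At such a point $w\mapsto W$ is a local analytic diffeomorphism. Indeed, $N(z)\dot N(-z)+\dot N(z)N(-z)=0$ forces $N$ to divide $\dot N$, so $\dot N$ is a constant multiple of $N$ and hence zero. At a regular point $N$ has no imaginary roots, so Proposition~\ref{prop:kernel} applies. Every $w\in\Omega$ with $w\ge0$ is regular, because then $\mathrm{Re}\,F(z)>0$ for $\mathrm{Re}\,z\ge0$.

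Every $W\ge0$ with $W_n>0$ comes from some $w\ge0$. To see this, discard the indices with $W_i=0$. The function $\sum W_i/(1-a_i^2\zeta)$ has exactly one zero $\zeta_l$ between consecutive poles. Put
$$F(z)=\Big(\sum W_i\Big)^{1/2}\frac{\prod_l(1+z/\sqrt{\zeta_l})}{\prod_i(1+a_iz)}.$$
Its zeros and poles interlace, so its partial fraction coefficients $w_i$ are positive. They depend continuously on the positive $W_i$.

Now define $G(w,u)=H\big((f^w)_{e^{2u}}\big)$, which is $C^1$ in $w$ by (\ref{eq:grad}). Near a regular point we use the coordinates $W$ and write $\partial_i=\partial/\partial W_i$. Equations (\ref{eq:grad}) and (\ref{eq:W}) and Proposition~\ref{prop:kernel}(a) give
\begin{equation}
G=\sum_iW_i\,\kappa_{f^w}(e^ua_i),\qquad \partial_iG=\tfrac12\kappa_{f^w}(e^ua_i).
\label{eq:Gk}
\end{equation}
Consequently
\begin{equation}
\partial_iG(W,u)=\partial_0G(W,u+iT),\qquad \sum_iW_i\,\partial_iG=\tfrac12G.
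\label{eq:sys}
\end{equation}
Call $W$ {\em elliptic} if $\sum W_iy^i$ has degree $n$ and no real root. This is an open condition.

\begin{proposition}
\label{prop:ell}
Suppose the functions $G(\cdot,u)$, $u\in\R$, satisfy (\ref{eq:sys}) in the sense of distributions on an open set of elliptic points. Then each is real analytic there, and
\begin{equation}
\partial_{i_1}\cdots\partial_{i_k}G(W,u)=\partial_0^kG\big(W,u+(i_1+\cdots+i_k)T\big).
\label{eq:high}
\end{equation}
\end{proposition}
\begin{proof}
Equation (\ref{eq:high}) follows by commuting derivatives. In particular, $\partial_i\partial_jG=\partial_k\partial_lG$ when $i+j=k+l$, equations of the kind studied by \cite{gkz}. So $G(\cdot,u)$ is annihilated by
$$\Big(\sum_iW_i\partial_i-\tfrac12\Big)^4+\sum_{i+j=k+l}(\partial_i\partial_j-\partial_k\partial_l)^2.$$
If the principal symbol vanishes at a real vector $\eta$, then $\sum W_i\eta_i=0$ and $\eta_i\eta_j=\eta_k\eta_l$ whenever $i+j=k+l$. If $\eta_0\ne0$, then $\eta_i=\eta_0y^i$ with $y$ a real root of $\sum W_iy^i$, which is excluded. If $\eta_0=0$, then $\eta_i^2=\eta_{i-1}\eta_{i+1}$ gives $\eta_i=0$ for $i<n$, and $W_n\ne0$ gives $\eta_n=0$. The operator is therefore elliptic with analytic coefficients, and its solutions are analytic~\citep[Theorem 8.6.1]{hormander}.
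\end{proof}

We can now find the measure $\mu$. Put $h(u)=H(e_{e^{2u}})$.

\begin{proposition}
\label{prop:h}
There are a unique $c\in\R$ and a unique finite measure $\mu\ge0$ on $[-3/2,2]$ such that
$$h(u)=c+\int\frac{e^{\beta u}-1}{\beta}\,\mu(\ud\beta).$$
\end{proposition}
\begin{proof}
Proposition~\ref{prop:kernel}(a) and (\ref{eq:conv}) give $h(u)=\kappa_{e_1}(e^u)$ and
$$(1+a)S(e_1,e_a)=\kappa_{e_1}(1)+a\kappa_{e_1}(a).$$
The map $a\mapsto e_a$ is smooth into $V$, and $\|e_a\|\le C(a^{-1/2}+a^2)$. Hence $h$ is smooth and
\begin{equation}
|h(u)|\le C(e^{-3u/2}+e^{2u}).
\label{eq:growth}
\end{equation}

Fix $T>0$ and an even integer $m\ge2$. Use the means $e^{iT/2}$, $0\le i\le4m$. For $t>0$, let $w(t)\ge0$ be the weights constructed above for
$$\sum_iW_iy^i=(1+ty^2)^{2m}.$$
These points are regular and elliptic. Put $A(t,u)=\kappa_{f^{w(t)}}(e^u)=2\partial_0G$, and let $U$ denote the shift $u\mapsto u+T$. Equation (\ref{eq:high}), and the derivative in $W_0$ of the second equation in (\ref{eq:sys}), give
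$$\partial_tA=4mU(1+tU)^{2m-1}\partial_0^2G,\qquad(1+tU)^{2m}\partial_0^2G=-A/4.$$
Therefore
\begin{equation}
(1+tU)\,\partial_tA=-mUA.
\label{eq:ode}
\end{equation}

Since $A$ is non-decreasing in $u$, equation (\ref{eq:Gk}) gives
$$G(w(t),u-2mT)\le(1+t)^{2m}A(t,u)\le G(w(t),u).$$
The mass of $f^{w(t)}$ is $(1+t)^m$, and $G(\cdot,u)$ is bounded on the simplex of normalised non-negative weights. Hence $|A(t,u)|\le C_u(1+t)^{-m}$. As $t\to0$, we have $w(t)\to(1,0,\ldots,0)$ because $w_i^2\le W_i$. Then (\ref{eq:Gk}) shows that $A(t,u)\to h(u)$.

Put $I_k(u)=\int_0^\infty t^{k-1}A(t,u)\,\ud t$ for $1\le k<m$. Multiplying (\ref{eq:ode}) by $t^k$, $0\le k\le m-2$, and integrating by parts gives
$$(m-1)UI_1=h,\qquad(m-k-1)UI_{k+1}=kI_k\quad(1\le k\le m-2).$$
Thus $I_k(u)=\mathrm{B}(k,m-k)\,h(u-kT)$, where $\mathrm{B}$ is the beta function.

For $\varepsilon>0$ put $h^\varepsilon(u)=h(u+\varepsilon)-h(u)$, and define $A^\varepsilon\ge0$ likewise. For real $c_0,\ldots,c_r$ and $m>4r$,
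\begin{multline*}
\sum_{i,j}c_ic_j\,\mathrm{B}\big(\tfrac m2-i-j,\tfrac m2+i+j\big)\,h^\varepsilon\big(u+(i+j)T\big)\\
=\int_0^\infty t^{m/2-1}\Big(\sum_ic_it^{-i}\Big)^2A^\varepsilon\big(t,u+\tfrac{mT}2\big)\,\ud t\ge0.
\end{multline*}
Divide by $\varepsilon\mathrm{B}(m/2,m/2)$, let $m\to\infty$ and then let $\varepsilon\to0$. We obtain $\sum c_ic_jh'(u+(i+j)T)\ge0$. As $u$ and $T$ are arbitrary, continuity gives $\sum c_ic_jh'(u_i+u_j)\ge0$ for all real $u_i$.

A continuous function on $\R$ with this property is the two-sided Laplace transform of a unique non-negative measure~\citep[Chapter VI]{widder}. So $h'(u)=\int e^{\beta u}\mu(\ud\beta)$ and $c=h(0)$. The bound (\ref{eq:growth}) confines $\mu$ to $[-3/2,2]$.
\end{proof}

Write $M_\beta=\sum W_ia_i^\beta$. By (\ref{eq:W}), $M_\beta=B_\beta(f^w,f^w)$ for $-1\le\beta\le2$. The candidate for $G$ is therefore
\begin{equation}
G^\mu(W,u)=cM_0^{1/2}+\int\frac{e^{\beta u}M_\beta^{1/2}-M_0^{1/2}}{\beta}\,\mu(\ud\beta).
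\label{eq:Gmu}
\end{equation}
It satisfies (\ref{eq:sys}) wherever $M_\beta>0$ on the support of $\mu$.

\begin{proposition}
\label{prop:two}
We have $G=G^\mu$ on every positive mixture of two exponential densities. Moreover, $\mu$ is carried by $[-1,2]$.
\end{proposition}
\begin{proof}
Take $n=1$ and $W=(1,t)$ with $0<t<1$, and put $\Delta(t,u)=G-G^\mu$. Proposition~\ref{prop:h} gives $\Delta(0+,u)=0$, and (\ref{eq:sys}) gives
\begin{equation}
\partial_t\Delta(t,u)=\tfrac12\Delta(t,u+T)-t\,\partial_t\Delta(t,u+T).
\label{eq:gron}
\end{equation}
Fix $u_0$ and let $u\ge u_0$. Concavity of $H$ and monotonicity of $h$ bound $G$ from below. The inequality $H(g)\le S(e_1,g)\le C\|g\|$ gives $G\le Ce^{4u}$. By (\ref{eq:Gk}) and the monotonicity of $\kappa$,
$$G(t,u)\le2(1+t)\,\partial_tG(t,u)\le G(t,u+T).$$
Hence $|\partial_tG|\le Ce^{4u}$, and the same bound for $G^\mu$ follows from (\ref{eq:Gmu}).

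Let $K<\infty$ be the supremum of $e^{-4u}|\partial_t\Delta|$ over $u\ge u_0$ and $0<t\le e^{-4T}/2$. Equation (\ref{eq:gron}) gives $K\le\frac34K$, so $K=0$. By homogeneity, $\Delta$ vanishes for all $u$ on an open set of weights. Now insert the mean $\sqrt{a_0a_1}$ with weight zero. The resulting point is regular and elliptic, so $\Delta$ is analytic on the whole quadrant of positive weights. It therefore vanishes there.

Next take $f=e_1+\varepsilon a^{1/2}e_a$ with $a<1$. Since $\|f-e_1\|\le4\varepsilon$, we can fix $\varepsilon>0$ so that $H(f)$ is bounded as $a\to0$. At $u=0$ the integrand in (\ref{eq:Gmu}) is non-positive. It tends to $-\infty$ for $\beta<-1$, because $M_\beta\ge\varepsilon^2a^{1+\beta}$. Fatou's lemma gives $\mu([-3/2,-1))=0$.
\end{proof}

\subsection{Passage to all forecasts}
We now know that $S_{c,\mu}$ is admissible and neutral, and that $G^\mu$ is its version of $G$ on all of $\Omega$. Let $n$ be even. Let $O$ be the connected component of $\{w\in\Omega:W\mbox{ is elliptic}\}$ that contains the points $(w_0,0,\ldots,0,w_n)$ with $w_0,w_n>0$.

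\begin{proposition}
\label{prop:cont}
The difference $\Delta=G-G^\mu$ vanishes on $O$ for every $u$.
\end{proposition}
\begin{proof}
Let $Z$ be the closure of the set of $w$ for which $N$ has an even real factor of degree four. It is semi-algebraic, of dimension at most $n-1$, and contains no regular point. Having codimension at least two, it leaves $O\setminus Z$ connected. Let $O'$ be the open set of points of $O\setminus Z$ that have a neighbourhood on which $\Delta(\cdot,u)=0$ for all $u$. By continuity it suffices to show that $O'$ is non-empty and closed in $O\setminus Z$.

Near $(w_0,0,\ldots,0,w_n)$, Proposition~\ref{prop:two} shows that $\Delta$ vanishes on the plane $W_1=\cdots=W_{n-1}=0$. So all the derivatives $\partial_0^k\Delta$ vanish at this point, for every $u$. By (\ref{eq:high}) all derivatives vanish, and analyticity puts the point in $O'$. Analyticity also shows that $O'$ contains its regular limit points in $O$.

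Consider a limit point in $O\setminus Z$ that is not regular. The greatest common divisor of $N(z)$ and $N(-z)$ is even, since $N(0)\ne0$. It has degree two, since the point is outside $Z$. It equals $z^2+\nu_0$ with $\nu_0>0$, since $N$ has no root in $[0,\infty)$. The cofactor $N_1=N/(z^2+\nu_0)$ is coprime to $N_1(-z)$, and so has no imaginary root.

Multiplication of coprime polynomials, one of them monic, is a local analytic diffeomorphism. Near our point we may therefore use coordinates $(\lambda,\nu,N_1)$, where $N=(z^2+\lambda z+\nu)N_1$. In these coordinates
$$N(z)N(-z)=\{(z^2+\nu)^2-\lambda^2z^2\}\,N_1(z)N_1(-z).$$
The two factors on the right are coprime polynomials in $z^2$. The maps $(\theta,\nu)\mapsto(2\nu-\theta,\nu^2)$ and $N_1\mapsto N_1(z)N_1(-z)$ are local diffeomorphisms. Hence $W=\Psi(\lambda^2,\nu,N_1)$, where $\Psi(\theta,\nu,N_1)$ is an analytic diffeomorphism near $\theta=0$.

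Take a small coordinate box about the point. Its halves $\lambda>0$ and $\lambda<0$ consist of regular points, and each is mapped diffeomorphically onto the side $\theta>0$. The set $O'$ meets one half. So $\Delta$ vanishes on that half by analyticity, and on $\lambda=0$ by continuity.

Define $\tilde\Delta(W,u)$ to be the value of $\Delta$ on the other half when $\theta>0$, and zero when $\theta\le0$. This function is continuous. Its gradient is $O(\theta^{-1/2})$ for $\theta>0$, because $\Delta$ is $C^1$ in $w$. Its distributional derivatives are therefore its pointwise ones, and it satisfies (\ref{eq:sys}) across $\theta=0$. By Proposition~\ref{prop:ell} it is analytic, and hence zero. Thus $\Delta$ vanishes on the whole box.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Uniqueness follows from Proposition~\ref{prop:h}, since $B_\beta(e_a,e_a)=a^\beta$. It remains to show that $S$ and $S_{c,\mu}$ have the same entropy. By continuity and translation invariance, it is enough to consider continuous densities with compact support in $(0,\infty)$.

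By the Weierstrass theorem, such a density is a limit in $V$ of functions $g(x)=e^{-x}Q(e^{-x})$, $x\ge0$, with $Q$ a polynomial that is positive on $[0,1]$. Such a $g$ is a linear combination of finitely many $e_{1/k}$. Moving the means $1/k$, $k\ge2$, slightly changes $e^xg(x)$ by a uniformly small amount. We may thus assume that $g$ is a finite combination of exponential densities with means in $\{1,e^{-2T},e^{-4T},\ldots\}$ for some $T>0$, and that $\inf_{x\ge0}e^xg(x)>0$. Let $a_*$ be its smallest mean.

Put $g^t=(1-t)e_1+tg$ for $0\le t\le1$. We have $M_\beta(g^t)>0$ for all $\beta>-2$. For $\beta>-1$ it is a positive multiple of an absolute moment of $\check g^t*g^t$. For $-2<\beta<0$ it is a positive multiple of $\int|\xi|^{-1-\beta}|\hat g^t|^2\ud\xi$. As $\beta\to\infty$, it tends uniformly in $t$ to the coefficient of $\ell_1$ in (\ref{eq:W}), which is positive. Hence $M_\beta(g^t)$ is bounded away from zero for $\beta\ge-3/2$ and $0\le t\le1$.

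Let $a=a_0=e^{-nT}$ with $n$ even and large, and consider the path
$$f^t=g^t+a^{2/3}e_a,$$
whose weights lie in $\Omega$. By (\ref{eq:W}), the added term changes the existing $W_i$ by $O(a^{2/3})$ and contributes $W_0\ge a^{4/3}$. For small $a$ we therefore have $M_\beta(f^t)>0$ when $\beta\ge-3/2$. When $\beta\le-3/2$,
$$a_*^{-\beta}M_\beta(f^t)\ge a^{4/3}(a/a_*)^\beta-C\ge a^{-1/6}a_*^{3/2}-C>0.$$
Thus $\sum W_iy^i$ is positive at every $y=e^{\beta T}$. It contains only even powers and has $W_0,W_n>0$, so the whole path is elliptic.

The path starts at a positive mixture of $e_{a_0}$ and $e_{a_n}$, and hence lies in $O$. By Proposition~\ref{prop:cont}, the two entropies agree at $g+a^{2/3}e_a$. Since $\|a^{2/3}e_a\|=O(a^{1/6})$, they agree at $g$.
\end{proof}

\subsection{Rankings that do not depend on the ideal forecast}
Pairing $\sigma$ with $1/\sigma$ may look like a convention. Could a rule balance, say, triple the spread against half the spread, whatever the ideal distribution? Call a rule {\em distribution-free} if, for all $\sigma,\rho>0$, the sign of $S(p_\sigma,p)-S(p_\rho,p)$ is the same for every $p\in\cP$.

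\begin{proposition}
\label{prop:free}
A strictly proper admissible rule is distribution-free if and only if it equals $S_{c,\mu}$ with $\mu$ carried by $[1,2]$. It then prefers $p_\sigma$ to $p_\rho$ exactly when $|\log\sigma|<|\log\rho|$.
\end{proposition}
Neutrality is not assumed here. It is forced by the requirement that the ranking be the same for all $p$.\medskip

\begin{proof}
The function $t\mapsto|e^tx-e^{-t}x'|$ is a multiple of a translate of $\cosh t$, $|\sinh t|$ or $e^{\pm t}$, so it is convex. For $1\le\beta\le2$ and independent $X,X'\sim p$, the score $S_\beta(p_{e^{2t}},p)$ is an increasing affine function of $\E|e^tX-e^{-t}X'|^\beta$. It is therefore even and convex in $t$. A strictly proper mixture also has a strict minimum at $t=0$, so it increases strictly with $|t|$.

Conversely, let $S$ be strictly proper, admissible and distribution-free. Call $\sigma\ne\rho$ a tie if the sign above is zero. Neither member of a tie equals one. Put $K_\sigma(b)=S(p_\sigma,\tau_bp)$. Applying a tie to $\tau_{-b}p$ gives
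\begin{equation}
K_\sigma((\sigma-1)b)=K_\rho((\rho-1)b)\quad\mbox{for all }b.
\label{eq:tie}
\end{equation}
By the intermediate value theorem there are ties with $\sigma\downarrow1$ and $\rho\uparrow1$. Along a subsequence, $(1-\rho)/(\sigma-1)$ or its reciprocal tends to some $\theta\in[0,1]$, and (\ref{eq:tie}) gives $K_1(b)=K_1(-\theta b)$. If $\theta<1$, iteration makes $K_1$ constant, contrary to strict propriety. So $K_1$ is even for every $p$.

Now fix a tie and suppose that $\sigma\rho\ne1$. Take $p=e_1$ and put $s=S(e_\sigma,\cdot)$. The function $(s*\check e_\sigma)(b)=S(e_\sigma,\tau_be_\sigma)$ is even, and $K_\sigma=s*\check e_1$. Writing $\partial$ for the distributional derivative, we see that
$$(1+\sigma\partial)(1-\partial)K_\sigma=(1+\sigma\partial)s=(1-\sigma^2\partial^2)(s*\check e_\sigma)$$
is even. If $L(b)$ is the common value in (\ref{eq:tie}), this says that
$$L+L'-\frac{\sigma}{(\sigma-1)^2}L''$$
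is even. The same holds with $\rho$, and the two coefficients of $L''$ differ because $\rho\notin\{\sigma,1/\sigma\}$. So $L''$ and $L+L'$ are even. Then $L'''$ is both odd and even, and it vanishes.

It follows that $S(e_\sigma,\cdot)$ is a polynomial of degree at most two. The same argument for the reflected rule $S(\check f,-y)$ shows that $S(\check e_\sigma,\cdot)$ is one too. The densities $f=e_\sigma$ and $g=\tau_{2\sigma}\check e_\sigma$ have the same mean and variance, whence
$$H(f)=S(f,g)>H(g)=S(g,f)>H(f).$$
This contradiction shows that every tie has $\sigma\rho=1$.

Consequently $\psi(\sigma)=S(p_\sigma,p)$ is strictly monotone on each side of one. Let $\sigma_*=\sup\{\sigma>1:\psi(\sigma)<\psi(0+)\}$. Each $\sigma\in(1,\sigma_*)$ has a tie, which must be $1/\sigma$. If $\sigma_*$ were finite, we would have $\psi(0+)=\psi(\sigma_*)=\psi(1/\sigma_*)<\psi(0+)$. Hence $S$ is neutral, and $S=S_{c,\mu}$ by Proposition~\ref{prop:main}.

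Let $\beta_0$ be the least point of the support of $\mu$. Replacing $p$ by $p_\varepsilon$ multiplies $S_\beta(p_\sigma,p)-S_\beta(p_\rho,p)$ by $\varepsilon^{\beta/2}$. As $\varepsilon\to0$, the normalised measure $\varepsilon^{\beta/2}\mu(\ud\beta)$ concentrates at $\beta_0$. Hence $S_{\beta_0}(p_\sigma,p)$ is non-decreasing in $\sigma\ge1$ for every $p$.

This fails if $\beta_0<1$. Let $p$ be uniform on two intervals of length $\varepsilon$ centred at $1$ and $2$, and let $\varepsilon\to0$. If $\beta_0<0$, then $B_{\beta_0}(p_2,p)\to\infty$ while $B_{\beta_0}(p_{3/2},p)$ stays bounded, so $p_2$ is preferred to $p_{3/2}$. The same preference holds for $\beta_0=0$, since $\E\log|2X-X'|\to-\infty$. If $0<\beta_0<1$, the ranking is that of $\sigma^{-\beta_0/2}\E|\sigma X-X'|^{\beta_0}$. At $\varepsilon=0$ this function has left derivative $-\infty$ at $\sigma=2$. So, for small $\varepsilon$, $p_2$ is preferred to some $p_\sigma$ with $1<\sigma<2$.
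\end{proof}

Finally, can a neutral rule share the indifference to the sign of an error that \cite{machete} found in the quadratic score and the CRPS?

\begin{proposition}
\label{prop:both}
An admissible neutral rule satisfies $S(p+\gamma,p)=S(p-\gamma,p)$ whenever $p\pm\gamma\in\cP$ if and only if $S=c+\lambda S_0$ with $\lambda\ge0$.
\end{proposition}
\begin{proof}
Put $D(f,g)=S(f,g)-H(g)$. Taking $p=(f+g)/2$ shows that the stated indifference is equivalent to $D(f,g)=D(g,f)$. The divergence of $S_0$ is $-\frac12J_0(f-g,f-g)$, which is symmetric.

Conversely, neutrality and symmetry give $D(e_{2a},e_a)=D(e_{a/2},e_a)=D(e_a,e_{a/2})$. By Proposition~\ref{prop:main},
$$D(e_{2a},e_a)=\int a^{\beta/2}D_\beta(e_2,e_1)\,\mu(\ud\beta),$$
where the divergence $D_\beta(e_2,e_1)$ of $S_\beta$ is positive for all $\beta\in[-1,2]$. Equality of the values at $a=1/2,1,2$ gives $\int(2^{\beta/2}+2^{-\beta/2}-2)D_\beta(e_2,e_1)\,\mu(\ud\beta)=0$. So $\mu$ is concentrated at zero.
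\end{proof}

\section{Multivariate Forecasts}
\label{sec:multi}
The definitions of $V$, $\cP$ and admissibility carry over to $\R^d$. A forecast can now be too wide along one axis and too narrow along another. For an invertible matrix $A$, put $v_A(x)=v(A^{-1}x)/|\det A|$, and write $v_t$ when $A=tI$. We call a rule {\em neutral} if $S(p_A,p)=S(p_{A^{-1}},p)$ for every $p\in\cP$ and every symmetric positive definite $A$. For $d=1$ this is (\ref{eq:neutral}).

\begin{proposition}
\label{prop:multi}
Let $d\ge2$. An admissible rule is neutral if and only if
$$S(f,y)=c-\lambda\frac{f(y)}{\|f\|_2}$$
for constants $c\in\R$ and $\lambda\ge0$.
\end{proposition}
\begin{proof}
The spherical rule is neutral because $v\mapsto|\det A|^{1/2}v_A$ is an orthogonal operator on $L^2$.

Conversely, let $S$ be neutral. The derivation of (\ref{eq:star}) applies first to affine maps whose positive definite linear part has no eigenvalue one, and then to the rest by continuity. For commuting positive definite $A$ and $B$ it gives
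\begin{equation}
S\big(f_{A^2},(\chi*f_B)_A\big)=S\big(f_{B^2},(\check\chi*f_A)_B\big).
\label{eq:stard}
\end{equation}
Let $f\in\cP$ have compact support, and let $\cD$ consist of the real functions with Fourier transform in $C_c^\infty$. Given $r\in\cD$, for small $t$ the function $\hat f(t\xi)$ has no zero on the support of $\hat r$. Dividing Fourier transforms, we can write $r=\check f_t*v$ with $v\in\cD$. Put $k^t(r)=S(f_{t^2},v_t)$. Equation (\ref{eq:stard}) with $B=tI$ gives
$$S(f_{A^2},v_A)=k^t(f_A*\check v)\quad\mbox{for $v\in\cD$ and small $t$.}$$
Taking $A=sI$ shows that $k^s(r)=k^t(\check r)$ for all small $s$ and $t$. Thus $k_f(r)=k^t(r)$ is independent of small $t$ and unchanged by reflection of $r$, and
\begin{equation}
S(f_{A^2},v_A)=k_f(\check f_A*v).
\label{eq:kd}
\end{equation}
Apply this to $g=f_{A^2}$ with the matrix $tI$, and to $f$ with the matrix $tA$. We find
$$k_g(\check g_t*v)=S(f_{t^2A^2},v_t)=k_f\big((\check g_t*v)_{A^{-1}}\big),$$
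and hence $k_{f_{A^2}}(r_A)=k_f(r)$ for all $r\in\cD$.

The pairs $(M,L)$ such that $k_{f_M}(r_L)=k_f(r)$, for all compactly supported $f\in\cP$ and all $r\in\cD$, form a group. It contains $(e^{2tX},e^{tX})$ for every symmetric $X$. These elements generate an arcwise connected subgroup, which is a Lie subgroup~\citep{yamabe}, and its Lie algebra contains every $(2X,X)$.

In any orthonormal basis, with matrix units $E_{ij}$, put $X=E_{11}-E_{22}$ and $Y=E_{12}+E_{21}$. Then $[[X,Y],Y]=4X$. So the Lie algebra contains $(32X,4X)$, and therefore $(0,X)$. Such matrices $X$ span the symmetric matrices of trace zero, which generate the Lie algebra of $SL(d)$. We conclude that $k_f(r_L)=k_f(r)$ for every $L\in SL(d)$.

As a functional of $\hat r$, $k_f$ is thus an $SL(d)$-invariant distribution. It is constant away from the origin, where the group acts transitively. The remainder is supported at the origin. It is the transform of an invariant polynomial, which must be constant. Hence $k_f(r)$ is a linear combination of $\int r$ and $r(0)$. By (\ref{eq:kd}), and because $\cD$ is dense in $V$, there are numbers $c(f)$ and $\lambda(f)$ such that
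$$S(f_\sigma,p_\sigma)=c(f)-\sigma^{-d/2}\lambda(f)\frac{\int fp}{\|f\|_2}\quad\mbox{for all $p\in\cP$ and $\sigma>0$.}$$

Let $p$ also have compact support. Propriety and the limit $\sigma\to\infty$ give $c(f)\ge c(p)$, so $c$ is constant. Propriety now reads $\lambda(p)\ge\lambda(f)\cos\theta$, where $\theta$ is the angle between $f$ and $p$ in $L^2$. Disjoint supports give $\lambda\ge0$. Divide the segment from $f$ to $p$ into $j$ equal parts, each of angle $O(1/j)$. Then $\lambda(p)\ge\lambda(f)(1-O(j^{-2}))^j$, and letting $j\to\infty$ shows that $\lambda$ is constant. Continuity extends the formula to all of $\cP$.
\end{proof}

The divergence of the spherical rule is $\|p\|_2(1-\cos\theta)$, which is not symmetric. So, in contrast to Proposition~\ref{prop:both}, only constant rules are both neutral and indifferent to the sign of an error when $d\ge2$.

\section{Discussion and Conclusions}
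\label{sec:disc}
We have determined which admissible scoring rules take no side between too much and too little spread. On the line they are the mixtures of root energy scores, and each is fixed by the entropies it assigns to exponential densities. The spherical rule, whose neutrality was known, is one end of this family. In higher dimensions it is the only neutral rule. Every other admissible rule favours some distortion of some ideal forecast over the inverse distortion.

The results have a definite scope. They concern rules with finite expected scores on all square integrable densities of finite variance. This leaves out the logarithmic rule, which is known not to be neutral, and rules that need derivatives of the density. It also leaves out rules that single out an origin. For instance, \cite{brt} show that a CRPS with threshold weight $1/y$ balances dilations about zero.

Advice on choosing a rule is most useful when it does not depend on the unknown ideal distribution. Proposition~\ref{prop:free} shows that only one complete ranking of errors in spread can be guaranteed in this way, namely the ranking by $|\log\sigma|$. A user who wants to lean towards caution may do so, but how much extra spread is then traded for a given lack of spread must vary with the ideal distribution.

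A user who wants no such leaning can take
$$\frac{\E|X-y|}{\sqrt{\E|X-X'|}}.$$
This rule is strictly proper and needs only the two expectations that make up the CRPS. Between two experts who have both rescaled the ideal forecast, it always prefers, in expectation, the one who is out by the smaller factor.

\end{document}
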